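# A short proof of Mader's edge-disjoint paths theorem and its linear programming formulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive Mader's formula for the maximum number of edge-disjoint $T$-paths in a graph from the max-flow min-cut theorem, by one induction on the number of edges. From it we recover the linear programming formulation of Keijsper, Pendavingh and Stougie. With the ellipsoid method and a minimum odd cut algorithm, we also recover their result that a maximum packing of $T$-paths under integer edge capacities can be found in polynomial time.

*Keywords:* disjoint paths, path packing, max-flow min-cut, ellipsoid method

## 1 Introduction

Throughout, $G=(V,E)$ is a finite loopless graph, possibly with parallel edges, and $T\subseteq V$ is a set of at least two *terminals*. A path whose ends are distinct terminals is a *$T$-path*, and $\mu(G,T)$ is the largest size of a family of edge-disjoint $T$-paths. For $X\subseteq V$, we write $\delta(X)$ for the set of edges leaving $X$ and $d(X)$ for their number.

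A *$T$-subpartition* is a family $\mathcal P=(P_t)_{t\in T}$ of disjoint vertex sets, its *members*, with $P_t\cap T=\{t\}$. Its *components* are the vertex sets of the components of $G-\bigcup\mathcal P$, and they form the set $\mathcal C(\mathcal P)$. A component $K$ is *odd* if $d(K)$ is odd. Let $q(\mathcal P)$ count the odd components, and let $m(\mathcal P)$ count the edges that join two different members. The *value* of $\mathcal P$ is

$$\kappa_G(\mathcal P):=m(\mathcal P)+\sum_{K\in\mathcal C(\mathcal P)}\lfloor d(K)/2\rfloor=\frac12\Big(\sum_{t\in T}d(P_t)-q(\mathcal P)\Big),$$

and $\nu(G,T)$ is the least value of a $T$-subpartition.

Every $T$-path has a subpath that joins two different members and has no inner vertex in $\bigcup\mathcal P$. This subpath is either one of the edges counted by $m(\mathcal P)$, or it uses two edges of $\delta(K)$ for some component $K$. Hence $\mu(G,T)\le\nu(G,T)$. Mader [10] showed that the bound is attained.

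**Theorem 1.1 (Mader)** *For every graph $G$ and terminal set $T$, we have $\mu(G,T)=\nu(G,T)$.*

Now give each edge $e$ a positive integer capacity $c_e$ (edges of capacity zero are deleted). A *packing* is a multiset of $T$-paths in which each edge $e$ is used at most $c_e$ times. Its largest size is $\mu(G,T,c)$. Keijsper, Pendavingh and Stougie [8] took Theorem 1.1 as their starting point and obtained the following.

**Theorem 1.2 (Keijsper, Pendavingh and Stougie)** *For positive integer capacities $c$, the dual linear programs (4) and (5) of Section 3 have optimal value $\mu(G,T,c)$. It is attained by an integer primal solution and a half-integer dual solution. A maximum packing, given as a list of paths with multiplicities, can be found in time polynomial in the size of $G$ and the binary length of $c$.*

The difficulty of Theorem 1.2 lies in Theorem 1.1, which is also the basis of the more concise program of Schrijver and Sebő [13, page 1285]. The shortest earlier route to Theorem 1.1 that we know is Schrijver's [12, 13]. It passes from the Tutte–Berge formula to Gallai's theorem on disjoint $T$-paths, then to Mader's theorem on vertex-disjoint $\mathcal S$-paths, and finally to the edge version through the line graph. Lovász [9] used matroid matching. Iwata and Yokoi [7] gave a direct proof by a blossom algorithm, and also a combinatorial strongly polynomial algorithm for the capacitated problem. Bruhn, Heinlein and Joos [2] have a short proof of a weaker, approximate relation.

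In this note we prove both theorems. The proof of Theorem 1.1, in Section 2, uses no matching theory and no splitting-off. Its only outside ingredient is the integer max-flow min-cut theorem [3]. The plan is borrowed from Anderson's derivation of Tutte's theorem from Hall's theorem [1]: take a maximal optimal barrier, treat its components by induction, and link them to the barrier. The use of slack to delete edges goes back to Halmos and Vaughan [6]. We do not know of an earlier proof of Theorem 1.1 along these lines, although we have not compared ours with the text of [10]. Section 3 deduces Theorem 1.2. The programs, the dual solution and the separation routine there are those of [8].

## 2 Proof of the min-max relation

We start with an observation.

$$\text{Deleting an edge lowers the value of any }T\text{-subpartition by at most }1.\tag{1}$$

Indeed, an edge inside a member has no effect. An edge leaving a member lowers either $m(\mathcal P)$ or a single $d(K)$ by one. An edge inside a component $K$ can at worst split it into two components whose numbers of leaving edges add up to $d(K)$, and then at most $1$ is lost in rounding.

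We prove $\mu(G,T)\ge\nu(G,T)$ by induction on $|E|$. Among the $T$-subpartitions of value $\nu(G,T)$, choose $\mathcal P$ with $\bigcup\mathcal P$ as large as possible. We first find paths through the components, and then paths inside the members.

For $K\in\mathcal C(\mathcal P)$, define a graph $H_K$ on $K\cup T$ as follows. Take the edges of $G$ with at least one end in $K$, and for each $t\in T$ move every end lying in $P_t$ to $t$.

**Claim 2.1** *The graph $H_K$ has $\lfloor d(K)/2\rfloor$ edge-disjoint $T$-paths. If $K$ is odd, they can be chosen to avoid any prescribed edge of $\delta(K)$.*

*Proof.* Put $H=H_K$ and $k=\lfloor d(K)/2\rfloor$. Let $\mathcal S$ be the $T$-subpartition consisting of singletons, so $\kappa_H(\mathcal S)=k$. If $\mathcal Q$ is any other $T$-subpartition of $H$, then the sets $P_t\cup Q_t$ form a $T$-subpartition of $G$ with a larger union than $\mathcal P$. Its value is $\kappa_G(\mathcal P)-k+\kappa_H(\mathcal Q)$, as only the contribution of $K$ changes. The choice of $\mathcal P$ therefore gives

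$$\kappa_H(\mathcal Q)\ge k+1\qquad\text{for all }\mathcal Q\ne\mathcal S.\tag{2}$$

By (1), (2) and the induction hypothesis, every nonempty set $F$ of edges of $H$ satisfies

$$\mu(H-F,T)=\nu(H-F,T)\ge\min\{\kappa_{H-F}(\mathcal S),\ k+1-|F|\}.\tag{3}$$

If $K$ is odd, let $F$ consist of the prescribed edge. If $K$ is not odd and contains a cycle (possibly of length two), let $F$ consist of an edge of that cycle. In both cases $\kappa_{H-F}(\mathcal S)=k$, and (3) gives the required paths.

In the remaining case $d(K)=2k$ and $K$ induces a tree. Let $v$ be a vertex of degree at most one in this tree. Suppose that $v$ is adjacent to at most one terminal. Add $v$ to the member of $\mathcal S$ containing that terminal, or to any member if there is none. No edge then joins two different members, and $K\setminus\{v\}$ is empty or is a single component left by at most $2k+1$ edges. The value is thus at most $k$, contradicting (2).

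So $H$ contains a path $svt$ with distinct terminals $s$ and $t$. Let $F$ consist of its two edges. Then $\kappa_{H-F}(\mathcal S)=k-1$, and (3) gives $k-1$ edge-disjoint $T$-paths in $H-F$. Together with $svt$ they prove the claim. $\square$

**Claim 2.2** *There is a set $R$, consisting of one edge of $\delta(K)$ for each odd component $K$, with the following property. For each $t\in T$ there are edge-disjoint paths starting at $t$, one for each $e\in\delta(P_t)\setminus R$, that stay inside $P_t$ until they end with the edge $e$.*

*Proof.* We build a network whose nodes are the vertices of $\bigcup\mathcal P$, one node for each odd component, and a sink $r$. The terminals are the sources. There are three kinds of arcs.

- Each edge inside a member gives two opposite arcs of capacity $1$.
- For each $t$, each edge $uv$ with $u\in P_t$ and $v\notin P_t$ gives an arc of capacity $1$ leaving $u$. It goes to the node $K$ if $v$ lies in an odd component $K$, and to $r$ otherwise.
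- Each odd component $K$ has an arc to $r$ of capacity $d(K)-1$.

The arcs entering $r$ have total capacity $\sum_t d(P_t)-q(\mathcal P)=2\nu(G,T)$. We show that no cut is smaller.

The source side of a cut consists of sets $P'_t$ with $t\in P'_t\subseteq P_t$, which form a $T$-subpartition $\mathcal P'$, and of a set $\mathcal K$ of odd components of $\mathcal P$. Let $d'(K)$ be the number of edges between $K$ and $\bigcup\mathcal P'$. The capacity of the cut is

$$\sum_{t\in T}d(P'_t)+\sum_{K\in\mathcal K}\big(d(K)-1-d'(K)\big).$$

A term of the second sum is negative only if $d'(K)=d(K)$. It then equals $-1$, and $K$ is an odd component of $\mathcal P'$. So the capacity is at least $\sum_t d(P'_t)-q(\mathcal P')\ge2\nu(G,T)$.

By the max-flow min-cut theorem, some integer flow saturates all arcs entering $r$. We may take it acyclic, so that no edge inside a member is used in both directions. Exactly one of the $d(K)$ arcs entering each odd component $K$ carries no flow. Let $R$ consist of the corresponding edges. Decomposing the flow into paths proves the claim. $\square$

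To finish, take $R$ from Claim 2.2, and apply Claim 2.1 to every component $K$, avoiding $R$. Only $2\lfloor d(K)/2\rfloor$ edges of $\delta(K)$ are available, so each path found in $H_K$ uses exactly two of them. In $G$ it is therefore a path through $K$ that joins two different members. Add the $m(\mathcal P)$ edges joining different members. We now have $\kappa_G(\mathcal P)$ edge-disjoint paths that avoid $R$, each joining two different members and having no inner vertex in $\bigcup\mathcal P$. Extending them at both ends along the paths of Claim 2.2 gives $\nu(G,T)$ edge-disjoint $T$-paths. This proves Theorem 1.1. $\square$

## 3 Linear programming formulation

Order the terminals, and let $\mathcal T$ be the set of pairs $(u,v)$ of terminals with $u<v$. For each $(u,v)\in\mathcal T$ and each orientation $a$ of an edge there is a variable $x^{uv}_a$. For each edge $e$ there is a slack variable $y_e$. Let $x_e$ be the sum of the $x^{uv}_a$ over all pairs $(u,v)$ and both orientations $a$ of $e$. Let $\partial x^{uv}(i)$ be the net outflow of $x^{uv}$ at the vertex $i$, and put

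$$z^u_i:=\sum_{v>u}\partial x^{uv}(i)-\sum_{v<u}\partial x^{vu}(i)\qquad(u\in T,\ i\in V).$$

For a vector $w$ on $E$, write $w(F)=\sum_{e\in F}w_e$. Let $\mathcal O$ be the family of sets $X\subseteq V\setminus T$ with $c(\delta(X))$ odd. The primal program of [8], written with capacities, is

$$\begin{aligned}
\max\quad&\tfrac12\sum_{u\in T}z^u_u\\
\text{s.t.}\quad&z^u_i=0&&\forall u\in T,\ \forall i\in V\setminus T\\
&x_e+y_e=c_e&&\forall e\in E\\
&y(\delta(X))\ge1&&\forall X\in\mathcal O\\
&x,y\ge0.
\end{aligned}\tag{4}$$

Its dual is

$$\begin{aligned}
\min\quad&\sum_{e\in E}c_e\lambda_e-\sum_{X\in\mathcal O}\sigma_X\\
\text{s.t.}\quad&\lambda_e\ge|\pi_{ui}-\pi_{uj}-\pi_{vi}+\pi_{vj}|&&\forall(u,v)\in\mathcal T,\ \forall e=ij\in E\\
&\lambda_e\ge\sum_{X\in\mathcal O:\ e\in\delta(X)}\sigma_X&&\forall e\in E\\
&\pi_{uu}=-\tfrac12,\quad\pi_{uv}=0&&\forall u,v\in T,\ u\ne v\\
&\sigma\ge0,
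\end{aligned}\tag{5}$$

where the absolute value combines the constraints for the two orientations of $e$.

Take a maximum packing and direct each path from its smaller end to its larger end. Let $x^{uv}_a$ count the $u$–$v$ paths using $a$, and put $y_e=c_e-x_e$. Then $z^u_u$ is the number of paths with an end at $u$, and $z^u_i=0$ for $i\notin T$. For $X\in\mathcal O$, every path uses an even number of edges of $\delta(X)$, so $y(\delta(X))$ is odd and hence at least $1$. This is an integer solution of (4) of value $\mu(G,T,c)$.

Next, apply Theorem 1.1 with every edge $e$ replaced by $c_e$ parallel copies. It gives a $T$-subpartition $\mathcal P$ with

$$\sum_{t\in T}c(\delta(P_t))-|\mathcal C(\mathcal P)\cap\mathcal O|=2\mu(G,T,c).\tag{6}$$

Set $\pi_{ui}=-\frac12$ for $i\in P_u$ and $\sigma_X=\frac12$ for $X\in\mathcal C(\mathcal P)\cap\mathcal O$, and let all other $\pi_{ui}$ and $\sigma_X$ be zero. Let $\lambda_e$ be half the number of members that $e$ leaves.

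The first constraint of (5) holds because $|\pi_{ui}-\pi_{uj}|$ is $\frac12$ if $ij$ leaves $P_u$, and $0$ otherwise. The second holds because an edge that leaves a component leaves exactly one component and one member. By (6), this half-integer solution has value $\mu(G,T,c)$. Weak duality shows that both solutions are optimal.

For the algorithm we use two general results.

- A linear function can be maximized in polynomial time over a rational polytope, provided that it is defined by inequalities of polynomial encoding length each and that its separation problem can be solved in polynomial time [4, 5].
- In a graph with nonnegative rational edge weights and a nonempty vertex set $W$ of even size, a minimum-weight cut having an odd number of vertices of $W$ on each side can be found in polynomial time [11].

In (4), only the constraints indexed by $\mathcal O$ are too numerous to check one by one. Shrink $T$ to a single vertex, and let $W$ consist of the vertices at which the total capacity is then odd. The cuts $\delta(X)$ with $X\in\mathcal O$ are exactly the cuts of the shrunk graph that split $W$ into two odd parts. (If $W$ is empty, so is $\mathcal O$.) We can therefore separate over (4), and compute $\mu(G,T,c)$, in polynomial time.

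The paths themselves are recovered by the standard device of splitting off. Merge parallel edges and regard $c$ as a function on all pairs of vertices. Let $u,v,w$ be distinct with $v\notin T$. To *split off* an integer amount $\alpha$, where $0\le\alpha\le\min\{c_{uv},c_{vw}\}$, subtract $\alpha$ from $c_{uv}$ and $c_{vw}$ and add it to $c_{uw}$. A packing for the new capacities gives one of the same size for the old capacities: reroute at most $\alpha$ paths from $uw$ through $v$, and shorten the resulting walks to paths. Splitting thus never increases $\mu$, and binary search finds the largest $\alpha$ that preserves $\mu$.

Fix $v\notin T$, and split off this largest amount for each pair $\{u,w\}$ in turn. Afterwards no maximum packing passes through $v$. Otherwise one of its paths contains a segment $uvw$, and one more unit can be split off for $\{u,w\}$ without lowering $\mu$. Since splittings at $v$ commute and never increase $\mu$, this was already possible when $\{u,w\}$ was treated, a contradiction. So we delete $v$ and move on to the next nonterminal.

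When only terminals remain, the edges, with their capacities as multiplicities, form a maximum packing. Now undo the $O(|V|^3)$ splittings in reverse order. In each step, choose the rerouted paths greedily, so that at most one entry of the list of paths with multiplicities is divided in two. The list then has $O(|V|^3)$ entries throughout. No number exceeds the original total capacity, so the whole procedure takes polynomial time. This proves Theorem 1.2. $\square$

Equation (6) also gives the concise formulation of Schrijver and Sebő [8, 13], which has one variable per edge:

$$\begin{aligned}
\mu(G,T,c)=\max\quad&\tfrac12\sum_{t\in T}x(\delta(t))\\
\text{s.t.}\quad&0\le x\le c\\
&x(\delta(X))\le c(\delta(X))-1&&\forall X\in\mathcal O\\
&x(\delta(t))\le x(\delta(X))&&\forall t\in T,\ \forall X\subseteq V\text{ with }X\cap T=\{t\}.
\end{aligned}$$

The edge loads of a maximum packing, with its paths shortened to have no inner terminals, are feasible and have value $\mu(G,T,c)$. Conversely, let $x$ be feasible. The cuts $\delta(K)$ with $K\in\mathcal C(\mathcal P)\cap\mathcal O$ are disjoint subsets of $\bigcup_t\delta(P_t)$, and each has at least one unit of unused capacity. Hence (6) gives $\sum_t x(\delta(t))\le\sum_t x(\delta(P_t))\le2\mu(G,T,c)$.

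## References

[1] I. Anderson, *Perfect matchings of a graph*, J. Combin. Theory Ser. B **10** (1971), 183–186.

[2] H. Bruhn, M. Heinlein, and F. Joos, *Frames, A-paths and the Erdős–Pósa property*, arXiv:1707.02918.

[3] L. R. Ford and D. R. Fulkerson, *Flows in networks*, Princeton University Press, 1962.

[4] M. Grötschel, L. Lovász, and A. Schrijver, *The ellipsoid method and its consequences in combinatorial optimization*, Combinatorica **1** (1981), 169–197.

[5] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric algorithms and combinatorial optimization*, Springer, 1988.

[6] P. R. Halmos and H. E. Vaughan, *The marriage problem*, Amer. J. Math. **72** (1950), 214–215.

[7] S. Iwata and Y. Yokoi, *Finding maximum edge-disjoint paths between multiple terminals*, arXiv:1909.07919.

[8] J. C. M. Keijsper, R. A. Pendavingh, and L. Stougie, *A linear programming formulation of Mader's edge-disjoint paths problem*, J. Combin. Theory Ser. B **96** (2006), 159–163.

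[9] L. Lovász, *Matroid matching and some applications*, J. Combin. Theory Ser. B **28** (1980), 208–236.

[10] W. Mader, *Über die Maximalzahl kantendisjunkter A-Wege*, Arch. Math. (Basel) **30** (1978), 325–336.

[11] M. W. Padberg and M. R. Rao, *Odd minimum cut-sets and b-matchings*, Math. Oper. Res. **7** (1982), 67–80.

[12] A. Schrijver, *A short proof of Mader's $\mathcal S$-paths theorem*, J. Combin. Theory Ser. B **82** (2001), 319–321.

[13] A. Schrijver, *Combinatorial optimization: polyhedra and efficiency*, Springer, 2003.
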